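# When Can the Sample-Risk Premium Be Learned Away?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven policy can be scored by the conditional value-at-risk (CVaR) of its loss over the training sample and the future outcome together. Besbes and Rieger showed that regret under this criterion contains a sample-risk premium, which can persist even when every selected action is optimal. We determine when some policy drives worst-case regret to zero, and how quickly, for every bounded decision problem with a uniform law of large numbers. The loss need not be convex or continuous.

The minimax regret converges to the value of a tracking game: nature chooses a path of distributions, and the decision maker must follow it with a continuously moving CVaR threshold. This value is zero exactly when the optimal threshold has an intermediate value property along mixtures. For problems of finite complexity, a dichotomy follows. Either every policy has worst-case regret bounded away from zero, or the minimax regret is $O(n^{-1/4})$. A Hellinger modulus over chains of distributions identifies the rate of each problem, up to the classical estimation error and a logarithmic factor in the sample size. Among problems with losses in $[0,1]$, posted pricing has the largest limiting regret, exactly $\delta/(1+\sqrt\delta)^2$ at risk level $\delta$.

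**Keywords:** data-driven decisions, conditional value-at-risk, minimax regret, learnability

## 1 Introduction

A firm that trains one decision rule separately in many markets collects one loss from each. Some losses are large because the outcome was bad, and others because the local data were misleading. The CVaR of the pooled losses charges for both. Besbes and Rieger (2026a) call this the *combined-risk* CVaR. They split its regret into an expected post-sample regret and a sample-risk premium, and show that the premium is the price of using one tail threshold for all samples.

Their analysis describes a given policy at a given distribution. A firm that finds a large premium will want to know whether a different policy avoids it. For the newsvendor, one does. Sample average approximation (SAA) can keep a constant premium, but averaging order statistics gives worst-case regret of order $n^{-1/4}$, and this order is optimal (Besbes and Rieger 2026b). That remedy relies on the average of two good orders being a good order. The average of two good prices can be a poor price, and two suppliers or two designs may have no average.

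We ask three questions about a general decision problem. When can combined-risk regret be driven to zero without knowledge of the distribution? If it cannot, how much remains? If it can, at what rate? The answers depend on one feature of the problem: how the CVaR threshold must move as the distribution changes.

### 1.1 Main contributions

*The limiting minimax regret.* Each threshold has a cost under each distribution, namely the regret of the best action evaluated at that threshold. The *barrier* of a path of distributions is the peak cost that a continuously moving threshold cannot avoid. Theorem 3.2 shows that the supremum of these barriers bounds the minimax regret from below at every sample size. Deterministic policies attain it up to the usual estimation error plus $\sqrt2\,n^{-1/4}/(1-\delta)$, a term that does not depend on the problem. Least favorable paths thus take the role that least favorable priors have under expected loss. Priors cannot play that role here, because Bayes regret always vanishes (Proposition 3.6).

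*A characterization of learnability, and a gap.* Theorem 3.4 shows that minimax regret vanishes if and only if the optimal threshold never jumps along a segment between two distributions. In that case it vanishes at rate $n^{-1/4}$ or faster, apart from the estimation error. The newsvendor rate is therefore the slowest among all learnable problems of finite complexity, convex or not. Proposition 3.5 finds the largest possible limiting regret and shows that posted pricing attains it.

*The rate of each problem.* Theorem 4.1 bounds the minimax regret above and below by one deterministic modulus, defined over chains of Hellinger-close distributions. The upper bound uses a dimension-free concentration inequality for a randomly reweighted sample. Every exponent strictly between $1/4$ and $1/2$ occurs (Proposition 4.2).

### 1.2 Related literature

**Combined risk.** Lu et al. (2015) introduced the criterion for a parametric newsvendor. The closest works are the two papers of Besbes and Rieger. From the first we take the shared-threshold form of regret and the two-action problem in Example 3.1. They use that problem to show that a particular policy pays a premium, and we show that no policy has vanishing worst-case regret on it. The second paper supplies the newsvendor rate, which shows that our universal exponent cannot be improved.

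**Treatment choice with quantile objectives.** Manski and Tetenov (2023) study decision criteria other than mean loss. Guggenberger et al. (2026) take a quantile over the sample and the outcome together, and find sampling designs in which every treatment rule has the largest possible worst-case regret. Their result is driven by the discontinuity of a quantile in the distribution. The CVaR of a bounded loss is Lipschitz in the distribution, so the obstruction here has a different source.

**Replicability.** Chase et al. (2023) and Dixon et al. (2023) use topological arguments to show that a learner cannot return a single answer with high probability at every distribution. Our lower bound uses the same connectedness idea. The new parts are its exact converse and the resulting rate. Proposition 3.6 combines shared randomness (Impagliazzo et al. 2022) with a random linear perturbation (Kalai and Vempala 2005).

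**Moduli and other tools.** Donoho and Liu (1991) describe minimax rates for linear functionals by a two-point Hellinger modulus. Our modulus replaces their pairs with chains. The passage from chains to one global rule is related to consistency arguments for constraints on ordered domains (Jeavons and Cooper 1995). We also use the Lipschitz envelope of McShane (1934), a variant of the Bayesian bootstrap (Rubin 1981), and the proof of spherical concentration by Arias-de-Reyna et al. (1998).

## 2 Problem Formulation

An action $x$ in a measurable space $\mathcal X$ incurs a jointly measurable loss $c(x,\xi)\in[0,1]$. The outcome $\xi$ lies in a Polish space $\Xi$ and has an unknown Borel distribution $F$. We fix $\delta\in(0,1)$ and write $\alpha=1-\delta$.

**CVaR and the oracle.** For a threshold $t\in[0,1]$, let
$$
\phi_F(x,t)=t+\frac1\alpha\,\mathbb E_{\xi\sim F}\big[(c(x,\xi)-t)^+\big].
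$$
The CVaR of action $x$ is $Q_F(x)=\min_t\phi_F(x,t)$ (Rockafellar and Uryasev 2002, Theorem 10). Write
$$
\mathrm{OPT}(F)=\inf_xQ_F(x),\qquad \Delta_F(x,t)=\phi_F(x,t)-\mathrm{OPT}(F).
$$

**Policies and regret.** A policy $\pi$ is a universally measurable kernel from $\Xi^n$ to $\mathcal X$. It selects $x^\pi$ from $n$ independent draws from $F$, and the future outcome is drawn independently. Its regret is the CVaR of $c(x^\pi,\xi)$ over all of this randomness, less $\mathrm{OPT}(F)$. By the variational formula, this equals
$$
\mathcal R_n(\pi,F)=\min_{t\in[0,1]}\mathbb E\big[\Delta_F(x^\pi,t)\big]. \tag{2.1}
$$
The part $\mathbb E[Q_F(x^\pi)]-\mathrm{OPT}(F)$ is the expected post-sample regret, and the remainder is the premium. We study the minimax regret
$$
V_n=\inf_\pi\sup_F\mathcal R_n(\pi,F),
$$
where $F$ ranges over all distributions on $\Xi$. The problem is *learnable* if $V_n\to0$.

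**Uniform convergence.** Let $\hat F_n$ be the empirical distribution. For a finite signed measure $m$, set
$$
\|m\|=\sup_{x,t}\Big|\int(c(x,\xi)-t)^+\,m(d\xi)\Big|.
$$

**Assumption 2.1 (Maintained conditions).** *There is a countable set $\mathcal X_0\subseteq\mathcal X$ such that each $c(x,\cdot)$ is the pointwise limit of the losses of a sequence of actions in $\mathcal X_0$. There are numbers $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$ and $\mathbb E\|\hat F_n-F\|\le\varepsilon_n$ for every $F$.*

The first condition serves only measurability. The second gives SAA an expected post-sample regret of at most $2\varepsilon_n/\alpha$, so any failure of learnability is due to the premium. The problem has *finite complexity* $d$ if one can take $\varepsilon_n\le\sqrt{d/n}$ for all $n$. Standard examples are finite action sets, finite outcome sets, VC-subgraph classes, and losses that are uniformly Lipschitz on a bounded subset of a Euclidean space.

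**Notation and basic bounds.** Let $\mathcal D$ be the set of finitely supported distributions on $\Xi$, and let $[\xi]$ be the point mass at $\xi$. Total variation distance is $\mathrm{TV}(F,G)=\sup_A|F(A)-G(A)|$, and Hellinger distance is given by $H(F,G)^2=\int(\sqrt{dF}-\sqrt{dG})^2$.

The function $\Delta_F$ takes values in $[0,1/\alpha]$. It is convex in $t$, with slopes in $[-\delta/\alpha,1]$. It also satisfies
$$
|\Delta_F(x,t)-\Delta_G(x,t)|\le\frac2\alpha\|F-G\|\le\frac2\alpha\mathrm{TV}(F,G)\le\frac2\alpha H(F,G). \tag{2.2}
$$

## 3 The minimax value of combined-risk regret

Define the *threshold profile* and the set of optimal thresholds by
$$
g_F(t)=\inf_x\Delta_F(x,t),\qquad T(F)=\{t\in[0,1]:g_F(t)=0\}.
$$
The profile is Lipschitz in $t$ and inherits (2.2). The set $T(F)$ is nonempty and compact, but it need not be an interval.

**Example 3.1 (A safe action and a gamble).** This is the two-action problem of Besbes and Rieger (2026a), rescaled. Let $\xi\in\{0,1\}$, $c(0,\xi)=1/2$ and $c(1,\xi)=\xi$. Put $\theta=F(\{1\})/\alpha$ and suppose $\theta<1$. The safe action has CVaR $1/2$ and unique minimizing threshold $1/2$. The gamble has CVaR $\theta$ and unique minimizing threshold $0$. As $\theta$ crosses $1/2$, the optimal threshold moves from $0$ to $1/2$ without taking any value in between.

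At a fixed sample size, the law of a policy's action is continuous in $F$. The shared threshold in (2.1) must therefore pass through the intermediate values and pay their cost. The following definition measures that cost.

A *path* is a continuous map $\gamma:[0,1]\to\mathcal D$ with finitely many affine pieces. Its *barrier*, and the barrier of the problem, are
$$
B(\gamma)=\inf_{\sigma}\ \max_{s\in[0,1]}g_{\gamma(s)}(\sigma(s)),\qquad B^*=\sup_\gamma B(\gamma), \tag{3.1}
$$
where $\sigma$ ranges over continuous maps from $[0,1]$ to $[0,1]$. In this game the decision maker sees the whole path in advance, faces no sampling noise, and may move the threshold arbitrarily fast. The next theorem shows that a policy can do almost as well without these advantages.

**Theorem 3.2 (Least favorable paths).** *Under Assumption 2.1, for every $n\ge1$,*
$$
B^*\ \le\ V_n\ \le\ B^*+\frac{2\varepsilon_n+\sqrt2\,n^{-1/4}}{1-\delta}. \tag{3.2}
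$$
*The upper bound also holds when only deterministic policies are allowed. In particular, $V_n\to B^*$.*

The proof is in Appendix A.2. The upper bound has three steps. First, a continuous threshold along a path can be slowed to speed $1/r$ at an extra cost of $2r/\alpha$, however irregular it was. Second, the slowed thresholds of all paths can be replaced by one Lipschitz rule $\tau(F)$: the highest level to which nature can force the threshold on a path ending at $F$. Third, the policy computes $\tau(\hat F_n)$ and selects an empirically near-optimal action *at that threshold*. The action may change abruptly with the sample, since only the threshold has to be stable.

### 3.1 When regret can be made to vanish

Whether $B^*$ is zero can be decided from pairs of distributions.

**Definition 3.3 (Jump).** The problem has a *jump* if there are $F,G\in\mathcal D$ and a level $t$ such that
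$$
\max T(F)<t<\min T(G),\qquad t\notin T\big((1-s)F+sG\big)\ \text{ for all }s\in[0,1].
$$

The absence of jumps is an intermediate value property of the oracle's threshold. It involves neither policies nor samples.

**Theorem 3.4 (Dichotomy).** *Under Assumption 2.1, the problem is learnable if and only if it has no jump. More precisely:*

1. *If there is no jump, then $V_n\le(2\varepsilon_n+\sqrt2\,n^{-1/4})/(1-\delta)$ for every $n$.*
2. *If there is a jump, then $V_n\ge B^*>0$ for every $n$.*

*For a problem of finite complexity, $V_n$ is therefore either $O(n^{-1/4})$ or $\Theta(1)$.*

The proof is in Appendix A.3. The exponent $1/4$ is best possible, because the newsvendor with bounded demand has $V_n=\Theta(n^{-1/4})$ (Besbes and Rieger 2026b, Theorem 5).

Example 3.1 has a jump, with $\theta=0$, $\theta=3/4$ and $t=1/4$. Two actions and two outcomes thus suffice to prevent learning. The distribution at which a policy fails may depend on $n$.

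There is no jump if every $T(F)$ is an interval. Indeed, along a segment as in Definition 3.3, the parameters at which $T$ meets $[0,t]$ and those at which it meets $[t,1]$ form two nonempty closed sets that cover $[0,1]$. They intersect, and at a common point the interval $T$ contains $t$.

This covers losses that are convex in the action, since their profiles are convex. It also covers problems with discrete choices. Suppose the action selects a failure event $E$ from a VC class and a protection level $y\in[0,1]$. Let the loss be $c_1(y)$ on $E$ and $c_0(y)\le c_1(y)$ off $E$, with $c_0$ and $c_1$ convex. Minimizing over $E$ replaces $F(E)$ by its infimum and leaves a convex profile.

### 3.2 How much regret can remain

In posted pricing, $\mathcal X=\Xi=[0,1]$ and $c(x,\xi)=1-x\mathbf 1\{\xi\ge x\}$. This problem has finite complexity, because $\|F-G\|$ is at most the Kolmogorov distance.

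**Proposition 3.5 (Pricing has the largest barrier).** *Every problem satisfies $B^*\le\delta/(1+\sqrt\delta)^2$. Posted pricing attains this bound, and its minimax regret is*
$$
V_n=\frac{\delta}{(1+\sqrt\delta)^2}+O(n^{-1/4}).
$$

The proof is in Appendix A.4. At $\delta=0.95$, the limit is about $24\%$ of the highest possible valuation. On the same problem, the expected post-sample regret of SAA is $O(n^{-1/2})$.

### 3.3 Why a prior does not detect the barrier

Minimax lower bounds are usually proved by averaging regret over a prior. That method cannot establish Theorem 3.2.

**Proposition 3.6 (Bayes regret vanishes).** *Under Assumption 2.1, let $\Lambda=\varepsilon_n^{1/3}$. There are deterministic policies $\pi_\lambda$, indexed by $\lambda\in[0,\Lambda]$, such that for every $F$,*
$$
\frac1\Lambda\int_0^\Lambda\mathcal R_n(\pi_\lambda,F)\,d\lambda\le\frac{10\,\varepsilon_n^{1/3}}{\alpha^2}.
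$$

The proof is in Appendix A.5. By Fubini's theorem, every prior admits a policy whose average regret obeys the same bound. Thus $B^*$ is exactly the limiting gap between minimax regret and the largest Bayes regret.

The average over $\lambda$ is taken outside the CVaR. It describes a firm that draws $\lambda$ once and uses it in all deployments. If each deployment draws its own $\lambda$, the draw is policy randomization and the lower bound $B^*$ applies.

## 4 The rate of a given problem

Theorem 3.4 gives the slowest rate of a learnable problem. To find the rate of a particular problem, the tracking game must also charge for speed.

### 4.1 A modulus over chains

For a distribution $\mu$ on actions, write $\Delta_F(\mu,t)=\int\Delta_F(x,t)\,\mu(dx)$. The cost of serving two thresholds with one randomized action is
$$
g_F(s,t)=\inf_\mu\max\{\Delta_F(\mu,s),\Delta_F(\mu,t)\}.
$$
By convexity, this cost can only fall when the interval between $s$ and $t$ shrinks. Define
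$$
\omega(h)=\sup_{F_0,\dots,F_k}\ \min_{t_0,\dots,t_k}\ \max_{1\le i\le k}g_{F_i}(t_{i-1},t_i), \tag{4.1}
$$
where the supremum is over all $k\ge1$ and all sequences in $\mathcal D$ with $H(F_{i-1},F_i)\le h$ for each $i$.

**Theorem 4.1 (The modulus governs the rate).** *Suppose Assumption 2.1 holds with finite complexity $d$. Then*
$$
V_n\ge(1-h\sqrt n)\Big(\omega(h)-\frac{2h}\alpha\Big)\qquad\text{for }0<h<n^{-1/2}, \tag{4.2}
$$
$$
V_n\le\omega(h)+\frac1\alpha\Big(h+8\sqrt{d/n}+4e^{-nh^2/32}\Big)\qquad\text{for }h>0. \tag{4.3}
$$
*In particular, for $n\ge2$,*
$$
\frac12\,\omega\Big(\frac1{2\sqrt n}\Big)-\frac1{2\alpha\sqrt n}\ \le\ V_n\ \le\ \omega\Big(4\sqrt{\frac{\log n}n}\Big)+\frac{4\,(2\sqrt d+\sqrt{\log n}+1)}{\alpha\sqrt n}. \tag{4.4}
$$

The proof is in Appendix B.2. For example, if $\omega(h)=h^{\beta+o(1)}$ as $h\downarrow0$ with $\beta<1$, then $V_n=n^{-\beta/2+o(1)}$.

The difficulty in the upper bound is that $\hat F_n$ need not be close to $F$ in Hellinger distance. For an atomless $F$, the two are mutually singular. The policy does not need to estimate a threshold attached to $F$, however. It needs its own threshold to be nearly the same across samples, and random reweighting of the sample provides that stability on any outcome space.

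### 4.2 A summary of the possible rates

**Proposition 4.2 (All intermediate exponents occur).** *For every $\delta\in(0,1)$ and $\beta\in(1/4,1/2)$, there is a problem with two outcomes and a scalar action for which $V_n=\Theta(n^{-\beta})$.*

The proof is in Appendix B.3. Table 1 collects the results.

| Optimal threshold | Minimax regret | Determined by | Example |
|---|---|---|---|
| Has a jump | $B^*+O(n^{-1/4})$, with $B^*>0$ | the barrier (3.1) | posted pricing |
| Has no jump | $O(n^{-1/4})$ | the modulus (4.1), through (4.4) | newsvendor |

*Table 1: The two cases for problems of finite complexity.*

## 5 Conclusion

Under combined risk, the difficulty of a problem beyond ordinary estimation lies in moving the CVaR threshold. If the optimal threshold jumps, every policy retains positive worst-case regret, and the barrier gives the exact limit. If it does not, stabilizing that one number gives regret at most of order $n^{-1/4}$ plus the estimation error.

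The results concern bounded losses and the class of all distributions. The policies establish what is statistically possible, and we make no claim that they can be computed efficiently. It also remains open whether the logarithm in (4.4) can be removed. Finally, the proofs rely on the order of the real line, so risk measures with several thresholds will need further ideas.

## Appendix A: The minimax value

We code each element of $\mathcal D$ by a finite list of points and weights. The codes form a standard Borel space, on which $\mathrm{TV}$ and $H$ are Borel.

By dominated convergence, infima over actions may be taken over $\mathcal X_0$. The infimum defining $g_F(s,t)$ may be taken over finitely supported distributions on $\mathcal X_0$ with rational weights. This is because $(\Delta_F(\mu,s),\Delta_F(\mu,t))$ lies in the closed convex hull of the corresponding pairs for $x\in\mathcal X_0$. Both profiles are therefore Borel in $F$ and Lipschitz in the thresholds.

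We use two standard facts: analytic sets are universally measurable, and compositions of universally measurable maps are universally measurable (Bertsekas and Shreve 1978, Chapter 7).

### A.1 From chains to a single threshold rule

Both upper bounds use the following construction. Let $\sim$ be a reflexive and symmetric Borel relation on $\mathcal D$. A *chain* is a sequence $F_0\sim F_1\sim\dots\sim F_k$ with $k\ge1$.

Let $\chi(F,G;s,t)$ be Borel in $(F,G)$ and continuous in $(s,t)$. Suppose it depends on $(s,t)$ only through the interval between them, and is nondecreasing under inclusion of intervals. Given $v\ge0$, call $(t_0,\dots,t_k)\in[0,1]^{k+1}$ *admissible* for a chain if
$$
g_{F_i}(t_i)\le v\quad\text{and}\quad\chi(F_{i-1},F_i;t_{i-1},t_i)\le0,\qquad i=1,\dots,k.
$$

**Lemma A.1 (Forced thresholds).** *Suppose every chain has admissible thresholds. Then there is a map $\tau:\mathcal D\to[0,1]$, with $\{\tau>a\}$ analytic for every $a$, such that $g_F(\tau(F))\le v$ for all $F$ and*
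$$
\min\big\{\chi(F,G;\tau(F),\tau(G)),\ \chi(G,F;\tau(F),\tau(G))\big\}\le0\qquad\text{whenever }F\sim G.
$$

*Proof.* The admissible thresholds of a chain $w$ form a nonempty compact set. Let $\ell(w)$ be the smallest last coordinate in that set, and put
$$
\tau(F)=\sup\{\ell(w):w\text{ ends at }F\}.
$$
The chain $(F,F)$ ends at $F$, so the supremum is over a nonempty set. Each $\ell(w)$ in it lies in the closed set $\{g_F\le v\}$, and hence so does $\tau(F)$.

Let $F\sim G$, labeled so that $\tau(F)\ge\tau(G)$. For $\eta>0$, choose a chain $w$ ending at $F$ with $\ell(w)>\tau(F)-\eta$, and append $G$. Take admissible thresholds for the longer chain with the smallest last coordinate, and call the last two $s$ and $t$.

Deleting $t$ leaves admissible thresholds for $w$, so $s>\tau(F)-\eta$. The longer chain ends at $G$, so $t\le\tau(G)$. Letting $\eta\downarrow0$ along a convergent subsequence gives a pair with
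$$
s\ge\tau(F)\ge\tau(G)\ge t,\qquad\chi(F,G;s,t)\le0.
$$
Monotonicity under inclusion gives $\chi(F,G;\tau(F),\tau(G))\le0$.

For measurability, fix $k$ and $a\in[0,1]$. We have $\ell(w)\le a$ exactly when the largest constraint violation has a nonpositive minimum over $[0,1]^k\times[0,a]$. That violation is Borel in $w$ and continuous in the thresholds, so $\ell$ is Borel. The set $\{\tau>a\}$ is then a countable union of projections of Borel sets. ∎

### A.2 Proof of Theorem 3.2

**Lower bound.** Fix a policy $\pi$, a path $\gamma$ and $\eta>0$. Let $\psi(s,t)=\mathbb E[\Delta_{\gamma(s)}(x^\pi,t)]$, where the sample is drawn from $\gamma(s)$. The path is supported on a finite set, so this expectation is a finite sum over samples whose probabilities are continuous in $s$. Hence $\psi$ is jointly continuous, and it is convex in $t$.

The function $t\mapsto\psi(s,t)+\eta t^2$ has a unique minimizer $\sigma(s)\in[0,1]$. Uniqueness and compactness make $\sigma$ continuous. By (2.1),
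$$
g_{\gamma(s)}(\sigma(s))\le\psi(s,\sigma(s))\le\mathcal R_n(\pi,\gamma(s))+\eta.
$$
Thus $B(\gamma)\le\sup_F\mathcal R_n(\pi,F)+\eta$, which proves $B^*\le V_n$.

**Slowing the threshold.** Fix $r,\eta>0$ and set $v=B^*+\eta+2r/\alpha$. We verify the hypothesis of Lemma A.1 with all pairs related and
$$
\chi(F,G;s,t)=|s-t|-\mathrm{TV}(F,G)/r.
$$
Given $F_0,\dots,F_k$, join consecutive terms by segments. Parametrize the resulting path $\gamma$ by total variation arclength on $[0,L]$. If $L=0$, any constant threshold in $T(F_0)$ is admissible. Otherwise, the definition of $B^*$ gives a continuous $\sigma:[0,L]\to[0,1]$ with $g_{\gamma(s)}(\sigma(s))\le B^*+\eta$ for all $s$. Define
$$
\tilde\sigma(s)=\min_{u\in[0,L]}\big\{\sigma(u)+|s-u|/r\big\}.
$$
This function is $1/r$-Lipschitz. If $u$ attains the minimum, then $\sigma(u)\le\tilde\sigma(s)\le\sigma(s)\le1$ and $|s-u|\le r$. By the intermediate value theorem, $\tilde\sigma(s)=\sigma(s')$ for some $s'$ between $u$ and $s$. Since $\mathrm{TV}(\gamma(s),\gamma(s'))\le r$, inequality (2.2) gives
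$$
g_{\gamma(s)}(\tilde\sigma(s))\le g_{\gamma(s')}(\sigma(s'))+2r/\alpha\le v.
$$
The values of $\tilde\sigma$ at the vertices are therefore admissible. Lemma A.1 yields a rule $\tau$ with
$$
g_F(\tau(F))\le v,\qquad|\tau(F)-\tau(G)|\le\mathrm{TV}(F,G)/r\qquad\text{for all }F,G\in\mathcal D. \tag{A.1}
$$

**The policy.** Put $\hat t=\tau(\hat F_n)$. Let $x^\pi$ be the first action in an enumeration of $\mathcal X_0$ with $\Delta_{\hat F_n}(x,\hat t)\le v+\eta$. For any Borel distribution $F$, inequality (2.2) gives
$$
\mathbb E[\Delta_F(x^\pi,\hat t)]\le v+\eta+2\varepsilon_n/\alpha.
$$
By (A.1), replacing one observation changes $\hat t$ by at most $1/(nr)$. A function of independent variables with differences bounded by $c_1,\dots,c_n$ has variance at most $\frac14\sum_ic_i^2$ (Boucheron et al. 2013, Corollary 3.2). With $t_0=\mathbb E\hat t$, we obtain $\mathbb E|\hat t-t_0|\le1/(2r\sqrt n)$.

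The slope bounds on $\Delta_F$ give
$$
\Delta_F(x^\pi,t_0)\le\Delta_F(x^\pi,\hat t)+(t_0-\hat t)^++\frac\delta\alpha(\hat t-t_0)^+.
$$
Each positive part has mean $\frac12\mathbb E|\hat t-t_0|$, and $1+\delta/\alpha=1/\alpha$. Using the deterministic threshold $t_0$ in (2.1) yields
$$
\mathcal R_n(\pi,F)\le B^*+2\eta+\frac1\alpha\Big(2\varepsilon_n+2r+\frac1{4r\sqrt n}\Big).
$$
Take $r=(64n)^{-1/4}$ and let $\eta\downarrow0$. ∎

### A.3 Proof of Theorem 3.4

By Theorem 3.2, it suffices to show that $B^*>0$ exactly when there is a jump. One direction uses the fact that ties between thresholds cannot persist on an open set.

**Lemma A.2 (Generic uniqueness).** *Let $\Sigma$ be the simplex of distributions on a finite set $\{z_1,\dots,z_m\}\subseteq\Xi$. Then $T(F)$ is a singleton on a dense subset of $\Sigma$.*

*Proof.* Let $Y\subseteq[0,1]^m$ be the closure of the set of loss vectors $(c(x,z_i))_{i\le m}$. Put $f_i(y,t)=t+(y_i-t)^+/\alpha$, and for $q\in(0,\infty)^m$ let
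$$
O(q)=\min_{y\in Y,\ t\in[0,1]}q\cdot f(y,t).
$$
This function equals $\mathrm{OPT}$ on probability vectors. It is concave, hence differentiable almost everywhere. It is also positively homogeneous, so its points of differentiability include a dense subset of $\Sigma$.

Let $p\in\Sigma$ be such a point and let $t\in T(p)$. By compactness, $O(p)=p\cdot f(y,t)$ for some $y\in Y$. Since $O(q)\le q\cdot f(y,t)$ for all $q$, we have $f(y,t)=\nabla O(p)$.

Some coordinate satisfies $y_i\le t$. Otherwise, raising $t$ slightly would lower $p\cdot f(y,t)$ at rate $\delta/\alpha$, contradicting optimality. Hence
$$
t=\min_if_i(y,t)=\min_i\partial_iO(p),
$$
which determines $t$. ∎

**A jump gives a positive barrier.** Take $F$, $G$ and $t$ as in Definition 3.3, and let $\gamma(s)=(1-s)F+sG$. Any continuous $\sigma$ satisfies $\sigma(0)\ge t$, or $\sigma(1)\le t$, or $\sigma(s)=t$ for some $s$. Therefore
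$$
B(\gamma)\ge\min\Big\{\min_{u\ge t}g_F(u),\ \min_{u\le t}g_G(u),\ \min_sg_{\gamma(s)}(t)\Big\}.
$$
Each term is the minimum of a positive continuous function on a compact set, so $B(\gamma)>0$.

**Without a jump the barrier is zero.** Every path lies in a simplex $\Sigma$ as in Lemma A.2. Let $\Sigma_0$ be the dense subset on which $T(P)$ is a singleton $\{t(P)\}$. For $r>0$ and $F\in\Sigma$, define
$$
\tau_r(F)=\inf_{P\in\Sigma_0}\big\{t(P)+\mathrm{TV}(F,P)/r\big\}.
$$
This function is continuous, and density places its values in $[0,1]$. It suffices to show that $\max_{F\in\Sigma}g_F(\tau_r(F))\to0$ as $r\downarrow0$, because we can then use $\sigma=\tau_r\circ\gamma$ in (3.1).

Suppose this fails. By compactness, there are $r_j\downarrow0$ and $F_j\to F$ such that $u_j=\tau_{r_j}(F_j)$ converges to a level $t$ with $g_F(t)>0$. By continuity, there are $\beta\in(0,1)$ and a convex neighborhood $N$ of $F$ in $\Sigma$ such that
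$$
T(G)\cap[t-\beta,t+\beta]=\varnothing\qquad\text{for all }G\in N. \tag{A.2}
$$
Choose $P_j\in\Sigma_0$ within $\beta/2$ of the infimum defining $u_j$. Then $t(P_j)\le u_j+\beta/2$ and $\mathrm{TV}(F_j,P_j)\le2r_j$. By density, also choose $P_j'\in\Sigma_0$ with $\mathrm{TV}(F_j,P_j')\le r_j\beta/2$. The definition of $u_j$ gives $t(P_j')\ge u_j-\beta/2$.

For large $j$, both points lie in $N$, with $t(P_j)<t+\beta$ and $t(P_j')>t-\beta$. Then (A.2) forces $t(P_j)<t<t(P_j')$. The segment between the two points lies in $N$, so $t$ is optimal nowhere on it. This is a jump, a contradiction. ∎

### A.4 Proof of Proposition 3.5

We work with the reward $1-c$ and the reward threshold $u=1-t$. Define
$$
M_F(u)=\sup_x\mathbb E\min\{1-c(x,\xi),u\},\qquad W_F(u)=\frac{M_F(u)-\delta u}\alpha.
$$
Then $W_F(u)=1-\inf_x\phi_F(x,1-u)$. With $w=1-\mathrm{OPT}(F)=\max_uW_F(u)$, we have
$$
g_F(1-u)=w-W_F(u).
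$$
The function $M_F$ is nondecreasing with $M_F(0)=0$, and $M_F(u)/u$ is nonincreasing and at most one. Hence $W_F(u)/u$ is nonincreasing and $W_F(u)\le u$.

**The universal bound.** Choose $u=w/(\delta+\alpha w)\in[0,1]$, which is continuous in $F$. Let $u^*$ maximize $W_F$, so that $w\le u^*\le1$. If $0<u\le u^*$, then $W_F(u)\ge uw/u^*\ge uw$. The same bound is trivial when $u=0$. If $u>u^*$, monotonicity of $M_F$ gives
$$
W_F(u)\ge w-\frac\delta\alpha(u-u^*)\ge\frac{w-\delta u}\alpha=uw.
$$
In every case,
$$
g_F(1-u)\le w(1-u)=\frac{\delta w(1-w)}{\delta+\alpha w}\le\frac\delta{(1+\sqrt\delta)^2}.
$$
The last step is the Cauchy–Schwarz inequality $\delta/w+1/(1-w)\ge(1+\sqrt\delta)^2$ for $0<w<1$. Equality holds at $w=a$, where $a=\sqrt\delta/(1+\sqrt\delta)$. Using this threshold along any path bounds its barrier.

**Posted pricing.** Let $\gamma(s)$ put mass $\delta+\alpha s$ on the valuation $1$ and the rest on the valuation $a$. Every price is dominated by $a$ or by $1$, so
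$$
W_{\gamma(s)}(u)=\max\Big\{\frac{\min\{a,u\}-\delta u}\alpha,\ su\Big\},\qquad w=\max\{a,s\}.
$$
Put $u_0=a/(\delta+\alpha a)\ge a$ and $b=a(1-u_0)=\delta/(1+\sqrt\delta)^2$. Note that $(a-\delta u_0)/\alpha=au_0$. A continuous reward threshold $u(s)$ falls into at least one of three cases.

- If $u(0)\ge u_0$, its cost at $s=0$ is at least $a-au_0=b$.
- If $u(1)\le u_0$, its cost at $s=1$ is $1-u(1)\ge b$.
- If $u(s)=u_0$ for some $s$, its cost there is $(1-u_0)\max\{a,s\}\ge b$.

Thus $B(\gamma)\ge b$, and Theorem 3.2 gives the expansion of $V_n$. ∎

### A.5 Proof of Proposition 3.6

For $\lambda\in\mathbb R$, let $t_F(\lambda)$ be the smallest minimizer of $g_F(t)+\lambda t$ on $[0,1]$. It is nonincreasing in $\lambda$. For $\lambda\in[0,\Lambda]$, put $\hat t=t_{\hat F_n}(\lambda)$. Comparison with a point of $T(\hat F_n)$ gives $g_{\hat F_n}(\hat t)\le\Lambda$. Let $\pi_\lambda$ select the first $x\in\mathcal X_0$ with $\Delta_{\hat F_n}(x,\hat t)\le2\Lambda$.

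Write $D=2\|\hat F_n-F\|/\alpha$, $u=\Lambda^2$ and $t'=t_F(\lambda-u)$. Optimality of $\hat t$ and of $t'$ gives
$$
g_F(\hat t)+\lambda\hat t\le g_F(t')+\lambda t'+2D,\qquad g_F(t')+(\lambda-u)t'\le g_F(\hat t)+(\lambda-u)\hat t.
$$
Adding these yields $\hat t\le t_F(\lambda-u)+2D/u$. In the same way, $\hat t\ge t_F(\lambda+u)-2D/u$.

The function $\Delta_F$ is $1/\alpha$-Lipschitz in the threshold. Using $t_F(\lambda)$ in (2.1) therefore gives
$$
\mathcal R_n(\pi_\lambda,F)\le2\Lambda+\mathbb ED+\frac1\alpha\Big(t_F(\lambda-u)-t_F(\lambda+u)+\frac{2\,\mathbb ED}u\Big).
$$
The difference of thresholds integrates over $[0,\Lambda]$ to at most $2u$, and $\mathbb ED\le2\Lambda^3/\alpha$. The average regret is thus at most
$$
2\Lambda+\frac{2\Lambda^3}\alpha+\frac{2\Lambda}\alpha+\frac{4\Lambda}{\alpha^2}\le\frac{10\Lambda}{\alpha^2}.\qquad∎
$$

## Appendix B: The rate of a given problem

### B.1 Concentration of the reweighted sample

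Let $U$ be uniform on the unit sphere of $\mathbb R^n$ and independent of the sample. Define
$$
\tilde F_n=\sum_{i=1}^nU_i^2\,[\xi_i].
$$

**Lemma B.1.** *Let $F$ be any distribution on $\Xi$.*

1. *If $A,A'\subseteq\mathcal D$ are universally measurable and $H(P,P')\ge r$ for all $P\in A$ and $P'\in A'$, then*
$$
\mathbb P(\tilde F_n\in A)\,\mathbb P(\tilde F_n\in A')\le e^{-nr^2/8}.
$$
2. *Under finite complexity $d$, we have $\mathbb E\|\tilde F_n-F\|\le4\sqrt{d/n}$.*

*Proof of part 1.* Since $H\le\sqrt2$, we may assume $r\le\sqrt2$. Let $\nu$ be the uniform measure on the sphere. We first recall that measurable subsets $E,E'$ of the sphere at Euclidean distance at least $r$ satisfy
$$
\min\{\nu(E),\nu(E')\}\le e^{-nr^2/8}. \tag{B.1}
$$
By inner regularity, we may take both sets compact. Let $C$ and $C'$ be the unions of the segments joining the origin to $E$ and to $E'$. By convexity of the norm, $(C+C')/2$ lies in the ball of radius $\max\{1/2,\sqrt{1-r^2/4}\}\le1-r^2/8$. The Brunn–Minkowski inequality gives $\sqrt{\nu(E)\nu(E')}\le(1-r^2/8)^n$, and (B.1) follows.

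Now draw $2n$ independent outcomes $\xi_1,\xi_1',\dots,\xi_n,\xi_n'$ from $F$. For a unit vector $u$, let
$$
\Psi(u)=\sum_{i=1}^n\Big((u_i^+)^2\,[\xi_i]+(u_i^-)^2\,[\xi_i']\Big).
$$
Merging coincident points cannot increase Hellinger distance. Hence
$$
H(\Psi(u),\Psi(y))^2\le\sum_i\big((u_i^+-y_i^+)^2+(u_i^--y_i^-)^2\big)\le|u-y|^2.
$$
Given the $2n$ outcomes, the sets $\Psi^{-1}(A)$ and $\Psi^{-1}(A')$ therefore satisfy (B.1).

Let $U$ and $Y$ be independent uniform unit vectors, independent of the outcomes, and set $U_i'=-\operatorname{sgn}(U_i)|Y_i|$. The signs of a uniform unit vector are uniform and independent of its absolute values, so $U'$ is also uniform. The measures $\Psi(U)$ and $\Psi(U')$ use complementary halves of the outcomes and independent weights. They are thus independent copies of $\tilde F_n$. Conditioning on the outcomes gives
$$
\begin{aligned}
\mathbb P(\tilde F_n\in A)\,\mathbb P(\tilde F_n\in A')
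&=\mathbb P\big(\Psi(U)\in A,\ \Psi(U')\in A'\big)\\
&\le\mathbb E\min\big\{\nu(\Psi^{-1}(A)),\,\nu(\Psi^{-1}(A'))\big\}\le e^{-nr^2/8}.
\end{aligned}
$$

*Proof of part 2.* We follow the standard multiplier argument (van der Vaart and Wellner 1996, Section 2.9). Write $U=Z/|Z|$ with $Z$ standard Gaussian. The norm $|Z|$ is independent of $U$, and $\mathbb E|Z|^2=n$. Therefore
$$
n\,\mathbb E\|\tilde F_n-F\|=\mathbb E\Big\|\sum_iZ_i^2([\xi_i]-F)\Big\|\le\int_0^\infty\mathbb E\Big\|\sum_{i:Z_i^2>y}([\xi_i]-F)\Big\|\,dy.
$$
Given $Z$, a sum of $k$ such terms has expected norm at most $\sqrt{dk}$. By Jensen's inequality, the integrand is at most $\sqrt{dn\,\mathbb P(Z_1^2>y)}\le\sqrt{dn}\,e^{-y/4}$. The integral is at most $4\sqrt{dn}$. ∎

### B.2 Proof of Theorem 4.1

**Lower bound.** Let $\pi$ have worst-case regret $R$, and let $F_0,\dots,F_k$ be a sequence as in (4.1). Let $\mu_i$ be the law of $x^\pi$ under $F_i$, and let $t_i$ attain the minimum in (2.1). Then $\Delta_{F_i}(\mu_i,t_i)\le R$.

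Squared Hellinger distance is subadditive over products, so
$$
\mathrm{TV}(\mu_{i-1},\mu_i)\le H(F_{i-1}^{\otimes n},F_i^{\otimes n})\le h\sqrt n.
$$
The common part $\mu_{i-1}\wedge\mu_i$ thus has mass $m\ge1-h\sqrt n$. Let $\mu$ be this measure divided by $m$. Since $\Delta$ is nonnegative, $\Delta_{F_i}(\mu,t_i)\le R/m$ and $\Delta_{F_{i-1}}(\mu,t_{i-1})\le R/m$. By (2.2),
$$
g_{F_i}(t_{i-1},t_i)\le\frac R{1-h\sqrt n}+\frac{2h}\alpha.
$$
This holds at every step of every sequence, so it bounds $\omega(h)$. Rearranging gives (4.2).

**An interval of thresholds.** Apply Lemma A.1 with $F\sim G$ when $H(F,G)\le h$, with $v=\omega(h)$, and with $\chi(F,G;s,t)=g_G(s,t)-\omega(h)$. Its hypothesis holds by (4.1), because $g_G(t)\le g_G(s,t)$. Let $\tau$ be the resulting rule, and put $\bar v=\omega(h)+h/\alpha$.

For $P\in\mathcal D$, let $N(P)=\{G\in\mathcal D:H(P,G)\le h/2\}$. Any $G,G'\in N(P)$ are related. At least one of $g_G$ and $g_{G'}$ is therefore at most $\omega(h)$ at the pair $(\tau(G),\tau(G'))$, and (2.2) gives
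$$
g_P(\tau(G),\tau(G'))\le\bar v. \tag{B.2}
$$
Define
$$
b(P)=\sup_{G\in N(P)}\tau(G),\qquad a(P)=\min\{t\in[0,b(P)]:g_P(t,b(P))\le\bar v\}.
$$
Letting $\tau(G')\to b(P)$ in (B.2) shows that the set defining $a(P)$ contains $\tau(G)$. Hence
$$
a(P)\le\tau(G)\le b(P)\qquad\text{for every }G\in N(P). \tag{B.3}
$$
Each set $\{b>y\}$ is a projection of an analytic set, and $a(P)$ is a Borel function of $(P,b(P))$. Both maps are therefore universally measurable.

**The policy.** Fix $\eta>0$. Let $\mu_P$ be the first finitely supported rational distribution on $\mathcal X_0$ for which $\Delta_P(\mu_P,t)\le\bar v+\eta$ at both $t=a(P)$ and $t=b(P)$. By convexity, the same bound holds on all of $[a(P),b(P)]$. The policy draws $\tilde F_n$ and then draws its action from $\mu_{\tilde F_n}$.

Fix $F$, and let $t_0$ be a median of $\tau(\tilde F_n)$. By (B.3), the sets $\{b<t_0\}$ and $\{\tau\ge t_0\}$ are at Hellinger distance at least $h/2$. The second has probability at least $1/2$, so Lemma B.1 gives
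$$
\mathbb P\big(b(\tilde F_n)<t_0\big)\le2e^{-nh^2/32}.
$$
The same argument with $\{a>t_0\}$ and $\{\tau\le t_0\}$ gives the same bound on $\mathbb P(a(\tilde F_n)>t_0)$.

Outside these two events, $\Delta_{\tilde F_n}(\mu_{\tilde F_n},t_0)\le\bar v+\eta$. On them, it is at most $1/\alpha$. By (2.1) and (2.2),
$$
\mathcal R_n(\pi,F)\le\bar v+\eta+\frac4\alpha e^{-nh^2/32}+\frac2\alpha\,\mathbb E\|\tilde F_n-F\|.
$$
Part 2 of Lemma B.1 and $\eta\downarrow0$ give (4.3). Taking $h=1/(2\sqrt n)$ in (4.2) and $h=4\sqrt{\log n/n}$ in (4.3) gives (4.4). ∎

### B.3 Proof of Proposition 4.2

Choose $\kappa>2$ with $\beta=\kappa/(4\kappa-4)$. Let $\Xi=\{0,1\}$, $\mathcal X=[-1/8,1/8]$ and
$$
c(x,0)=\tfrac14+x,\qquad c(x,1)=\tfrac34-x+|x|^\kappa.
$$
Put $\theta=\min\{F(\{1\})/\alpha,1\}$. Since $c(x,1)>c(x,0)$,
$$
Q_F(x)=\tfrac14+\tfrac\theta2+(1-2\theta)x+\theta|x|^\kappa.
$$
The oracle action $x^*(\theta)$ is the solution of $\kappa\operatorname{sgn}(x)|x|^{\kappa-1}=2-1/\theta$, clipped to $\mathcal X$. Since $\kappa8^{1-\kappa}\le1/4$, it equals $-1/8$ for $\theta\le1/3$ and $1/8$ for $\theta\ge2/3$.

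Set $\rho=n^{-1/(4\kappa-4)}$, so that $\rho^{\kappa-1}=n^{-1/4}$ and $\rho^\kappa=n^{-\beta}$. For large $n$, define $\theta_\pm$ by $x^*(\theta_\pm)=\pm\rho$. Then $|\theta_\pm-1/2|=\Theta(\rho^{\kappa-1})$. Constants below depend only on $\kappa$ and $\delta$.

**Upper bound.** Let $x_\rho$ equal $x^*$ outside $[\theta_-,\theta_+]$ and interpolate linearly inside. This function is $O(\rho^{2-\kappa})$-Lipschitz. On that interval, both actions are at most $\rho$ in absolute value and $|1-2\theta|=O(\rho^{\kappa-1})$. Hence $Q_F(x_\rho(\theta))-\mathrm{OPT}(F)=O(\rho^\kappa)$ uniformly in $\theta$.

Play $x_\rho(\hat\theta)$, where $\hat\theta$ is the empirical value of $\theta$. The loss is $2$-Lipschitz in the action, and $\mathbb E|\hat\theta-\theta|=O(n^{-1/2})$. Using a minimizing threshold of the action $x_\rho(\theta)$ in (2.1) gives regret
$$
O(\rho^\kappa+\rho^{2-\kappa}n^{-1/2})=O(\rho^\kappa).
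$$

**Lower bound.** For $\theta\le2/3$, the slope of $\phi_F(x,\cdot)$ is $-\delta/\alpha$ below $c(x,0)$ and at least $1/3$ above it. With $c_0=\min\{\delta/\alpha,1/3\}$,
$$
\Delta_F(x,t)\ge Q_F(x)-\mathrm{OPT}(F)+c_0\,\big|t-\tfrac14-x\big|. \tag{B.4}
$$
In particular, $g_F(s,t)\ge c_0|s-t|/2$.

Take a chain with $F_0=F_1$ at $\theta=1/2$ that then moves to $\theta_+$ in equal steps of $\theta$. Some $k=O(n^{1/4})$ makes each step have Hellinger length at most $1/(2\sqrt n)$. Any thresholds for this chain fall into one of three cases.

- Suppose $t_1\ge1/4+\rho/4$. At $\theta=1/2$, the gap of action $x$ is $|x|^\kappa/2$. Treating $x\ge\rho/8$ and $x<\rho/8$ separately in (B.4) gives $g_{F_1}(t_1)=\Omega(\rho^\kappa)$.
- Suppose $t_k\le1/4+\rho/2$. At $\theta_+$, the gap is $\theta_+\big(|x|^\kappa-\rho^\kappa-\kappa\rho^{\kappa-1}(x-\rho)\big)$, which is $\Omega(\rho^\kappa)$ for $x\le3\rho/4$. For larger $x$, the last term of (B.4) is at least $c_0\rho/4$. Hence $g_{F_k}(t_k)=\Omega(\rho^\kappa)$.
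- Otherwise, some step moves the threshold by at least $\rho/(4k)=\Omega(\rho^\kappa)$, and that step costs $\Omega(\rho^\kappa)$.

Thus $\omega(1/(2\sqrt n))=\Omega(n^{-\beta})$. Since $\beta<1/2$, inequality (4.4) gives $V_n=\Omega(n^{-\beta})$. ∎
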